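# Nearly Tight Sample Bounds for the Rank of a Rational Tree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples are needed to find the rank of a rational distribution over trees. Suppose that its observation matrix on the contexts of length at most $n$ has full rank, and that the nonzero singular values of this matrix are at least $\lambda$. Bailly, Habrard and Denis showed that thresholding the empirical singular values finds the rank from $O(n/\lambda^2)$ examples, at fixed confidence. We prove that, for large $n$, small $\lambda$ and alphabets with at least four constants, the optimal sample size is $(\log n)/\lambda^2$, up to a factor polynomial in $\log(1/\lambda)$ and $\log\log n$. Without the full rank assumption, one can still ask for an integer between the number of singular values at least $\lambda$ and the rank. The optimal sample size for this task is $1/\lambda^2+\sqrt n/\lambda$, up to logarithmic factors. A single polynomial-time estimator attains both bounds.

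## 1 Introduction

A distribution over trees is rational if a weighted tree automaton computes it. Its rank $d$ is the least number of states of such an automaton, and also the dimension of the space spanned by its residuals. Spectral inference, introduced for strings in [2,3] and extended to trees by Bailly, Habrard and Denis [1], starts by estimating this space. The first quantity that it needs is therefore $d$.

Let $X$ be the observation matrix of the target on the contexts of length at most $n$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its singular values. The estimator of [1] counts the empirical singular values above a threshold of order $\sqrt{n/N}$, where $N$ is the sample size. With probability $1-\delta$, it does not overestimate $d$, and it returns $d$ if $\lambda_d\ge\lambda$ and

$$N>\frac{4n}{\lambda^2}\Big(1+\sqrt{\log(1/\delta)}\Big)^2. \tag{1}$$

The factor $n$ matters, since the contexts needed to reach full rank can have length exponential in $d$. A point mass on a complete binary tree is an example.

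We know of no later improvement of (1) for general rational tree distributions, and of no lower bound for it. Denis, Gybels and Habrard [4] proved dimension-free concentration bounds for strings, with a variance term of the order of the mean length. The analysis of latent-variable grammars in [5] takes the number of states as given, and the approximation method of [6] starts from a known automaton. Thresholding has also been used for the order of hidden Markov models and mixtures [7–9]. Trees raise a difficulty that strings do not. The observation matrix of a single string has spectral norm at most one, whereas that of a single tree can have norm of order $\sqrt n$, because a subtree can be repeated.

In this article, we determine how far (1) can be improved, up to logarithmic factors. We consider two tasks. In *identification*, one knows that $\lambda_d\ge\lambda$ and must return $d$. In *certification*, the target is any rational distribution, and one must return an integer between the number of singular values at least $\lambda$ and $d$. The argument of [1] gives the bound (1) for both. At fixed confidence, we obtain the following bounds, where $\tilde O$ hides a factor polylogarithmic in its argument.

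| Task | Lower bound | Upper bound |
|---|---|---|
| Identification | $\Omega\big((\log n)/\lambda^2\big)$, Theorem 4 | $\tilde O\big((\log n)/\lambda^2\big)$, Theorem 3 |
| Certification | $\Omega\big(1/\lambda^2+\sqrt n/\lambda\big)$, Theorem 5 | $\tilde O\big(1/\lambda^2+\sqrt n/\lambda\big)$, Theorem 2 |
| Identification by a fixed threshold on the empirical singular values | $\Omega(n/\lambda^2)$, Theorem 6 | $O(n/\lambda^2)$, [1] |

The upper bounds hold for all $\lambda\le1$. They depend neither on $d$ nor on the alphabet, and they do not require a finite mean tree size. The lower bounds hold for large $n$, for $\lambda\le1/60$, and for alphabets with at least four constants. The last one is proved for $2^{-\sqrt n}\le\lambda\le1/(2n)$.

Several ingredients are classical: the use of collisions to estimate sums of squared probabilities [10], a halving argument of the kind used in heavy path decompositions [11], and the mixture method for lower bounds [12]. The logarithm in Theorem 4 is the familiar cost of detecting an unknown frequency [13]. The main new ingredients are Lemmas 5 and 9. The first shows that a linear relation between subtrees limits how often they can be repeated in a probable context. The second shows that, under the full rank assumption, rare trees cannot hide many more repetitions than probable contexts display.

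Section 2 sets the notation, and Section 3 describes the estimator. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le\kappa B$ for an absolute constant $\kappa$. The notation $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $0<\delta\le1/10$.

### 2.1 Trees and Contexts

As in [1], the alphabet $F$ consists of finitely many constants and one binary symbol $f$. The set of trees is $T_F$. A *context* $c$ is a tree with one leaf replaced by a hole $\$$, and $c[s]$ is obtained by filling the hole with the tree $s$. The *length* of a tree or context is its number of nodes. The set of contexts of length at most $n$ is $C_n$.

Nodes are identified with their paths from the root, and a node counts as its own ancestor. Two nodes are *incomparable* if neither is an ancestor of the other. A *chain* is a set of pairwise comparable nodes.

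For a node $x$ of $t$, let $t|_x$ be the subtree at $x$, and let $t^x$ be the context obtained by removing it. We call $t^x$ a *context of* $t$. A tree has at most $n$ contexts in $C_n$, since all their holes are nodes of one with a deepest hole.

The *side nodes* of a context are those incomparable with its hole. For a tree $\sigma$, let $o_\sigma(t)$ be the number of nodes of $t$ whose subtree is $\sigma$, and let $o_\sigma(c)$ be the number of such side nodes of $c$. Distinct occurrences of $\sigma$ are incomparable.

### 2.2 Rational Distributions and Rank Estimation

Let $p$ be a probability distribution on $T_F$. Its *residual* at $c$ is $\dot cp:s\mapsto p(c[s])$, and the *mass* of $c$ is $\bar p(c)=\sum_sp(c[s])$. Let $V\subset\ell_2(T_F)$ be the span of all the residuals. The distribution is *rational of rank* $d$ if $\dim V=d<\infty$. We write $\Pi_V$ for the orthogonal projection on $V$, and $e_s$ for the indicator of $s$.

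The *observation matrix* is defined by $X(c,s)=p(c[s])$ for $c\in C_n$ and $s\in T_F$. Its singular values are $\lambda_1\ge\lambda_2\ge\cdots$. Its rows span $V$ exactly when $\lambda_d>0$, and we then say that it has *full rank*. We let $d_\lambda$ be the number of indices $k$ with $\lambda_k\ge\lambda$.

For a tree $t$, let $X_t(c,s)$ be $1$ if $c[s]=t$ and $0$ otherwise. Then

$$X=\sum_tp(t)X_t,\qquad \|X_t\|_F^2\le n,\qquad \sum_{c\in C_n}\bar p(c)\le n.$$

For an i.i.d. sample $S=(t_1,\dots,t_N)$, the empirical distribution is $p_S$, and $X_S=\frac1N\sum_iX_{t_i}$.

**Definition 1.** *Fix $n$, $\lambda$, $\delta$ and a sample size $N$. A possibly randomized estimator $\hat d$*

- ***identifies*** *the rank if $\Pr(\hat d=d)\ge1-\delta$ for every rational $p$ whose rank $d$ satisfies $\lambda_d\ge\lambda$;*
- ***certifies*** *the rank if $\Pr(d_\lambda\le\hat d\le d)\ge1-\delta$ for every rational $p$.*

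An estimator that certifies the rank also identifies it.

### 2.3 Concentration Inequalities

We use the following form of the intrinsic matrix Bernstein inequality.

**Lemma 1.** *(From Theorem 7.3.1 of [14].) Let $Y_1,\dots,Y_N$ be independent copies of a random matrix $Y$ with finitely many rows. Suppose that $\|Y\|\le R$ and $\|Y\|_F^2\le n$, and that $\mathbf E\,YY^\top$ and $\mathbf E\,Y^\top Y$ have norm at most $\nu$, where $\nu\ge1$. Then, with probability at least $1-\eta$,*

$$\Big\|\frac1N\sum_iY_i-\mathbf EY\Big\|\lesssim\sqrt{\frac{\nu\log(2n/\eta)}N}+\frac{R\log(2n/\eta)}N.$$

To obtain this form, note that centering decreases both variance matrices. Adding a rank one matrix to their direct sum gives an upper bound of norm $\nu$ whose ratio of trace to norm is at most $2n+1$. Infinitely many columns are handled by passing to the limit over finite sections.

For a binomial variable $Z$ of mean $\mu$, we use the Chernoff bounds

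$$\Pr(Z\le\mu/2)\le e^{-\mu/8},\qquad \Pr(|Z-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}\quad(0<\varepsilon\le1).$$

Let $Z$ now be a sum of independent or negatively associated variables with values in $[0,m]$. Then $\mathbf Ee^{-Z/m}\le e^{-(1-1/e)\mathbf EZ/m}$, so that for all $L>0$,

$$\Pr\big(Z\le\tfrac12\mathbf EZ-mL\big)\le e^{-L}. \tag{2}$$

Nondecreasing functions of distinct multinomial counts are negatively associated [15].

## 3 Principle of the Algorithm

Call a context, of any length, *shared* if it is a context of $t_i$ for at least two indices $i$. The estimator makes two changes to the matrix $X_S^\top X_S$ of [1].

First, it removes the rows of $X_S$ whose context is not shared. Each nonzero row of this kind has a single entry $1/N$. There can be of order $nN$ of them, and they can create spurious singular values of order $\sqrt{n/N}$.

This removal can also discard real information. Consider the trees $f(a,f(a,\dots f(a,b)\dots))$ with a geometric number of leaves, of mean of order $n$. The column of $a$ in $X$ has norm of order one. Yet its rows are typically not shared until $N$ is of order $\sqrt n$. What the sample does reveal is that shared contexts contain many copies of $a$. The second change records this, through the quantities

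$$W_\sigma=\frac1N\sum_{i=1}^N\max\{o_\sigma(c): c\text{ is a shared context of }t_i\}.$$

The parameters of the estimator are

$$L=\ln\frac{20nN}\delta,\qquad \ell=\log_2\frac{2N}\delta,\qquad \alpha=\frac{24L}N,\qquad \tau=\kappa_0\,\alpha\ell,$$

where the absolute constant $\kappa_0$ is fixed in Theorem 1.

> **Data:** a sample $S$, a context length $n$ and a confidence parameter $\delta$.
>
> **Result:** an integer $\hat d$ and a subspace $\hat V$.
>
> 1. If $\alpha>1$, return $\hat d=0$ and $\hat V=\{0\}$.
> 2. Let $\hat X$ be $X_S$ with the rows of unshared contexts set to zero.
> 3. Let $G=\hat X^\top\hat X+\alpha\,\mathrm{diag}(W_\sigma)$.
> 4. Return the number $\hat d$ of eigenvalues of $G$ greater than $\tau$, and the span $\hat V$ of their eigenvectors.
>
> **Algorithm 1:** Estimating the rank and the residual space.

The matrix $G$ is positive semidefinite and is supported on the subtrees of the sample. The algorithm is therefore polynomial in the total length of $S$. It uses no knowledge of $\lambda$ or $d$.

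## 4 Consistency

In this section we assume $\alpha\le1$, as is implied by the hypotheses of Theorems 2 and 3. Note that $N\ge24$ and $\log_2(8/\alpha)\le\ell$.

### 4.1 Contexts Common to Two Trees

**Lemma 2.** *If $t\ne t'$, the nodes $x$ such that $t^x=t'^x$ form a chain. For any set $Z$ of such nodes and any unit vector $u$,*

$$\Big|\sum_{x\in Z}u(t|_x)\,u(t'|_x)\Big|\le1.$$

*Proof.* Suppose that two such nodes $x,y$ are incomparable. Then $t^y=t'^y$ gives $t|_x=t'|_x$, which together with $t^x=t'^x$ gives $t=t'$. The subtrees along a chain are distinct, so the bound follows from the Cauchy–Schwarz inequality. □

Although a tree may have many contexts, two distinct random trees are unlikely to have a common context of small mass.

**Lemma 3.** *Let $t,t'$ be drawn independently from $p$, and let $0<\gamma\le2$. The probability that they are distinct and have a common context of mass less than $\gamma$ is at most $2\gamma\log_2(8/\gamma)$.*

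*Proof.* We may assume $\gamma\le1$. Encode a tree by its sequence of symbols in preorder. After each proper prefix of positive probability, designate a most probable next symbol, and call any other next symbol a *surprise*. A surprise has conditional probability at most $1/2$. Hence the prefix preceding the $j$-th surprise of a tree has probability at most $2^{1-j}$.

If $t\ne t'$, their sequences first differ at a node $y$ of both trees, and at least one of them has a surprise there. At the cost of a factor $2$, suppose that $t$ does. The hole of any common context is an ancestor of $y$.

Fix $t$, and let $y$ be its $j$-th surprise. The tree $t'$ must start with the prefix preceding $y$, which has probability at most $2^{1-j}$. It must also have the context $t^x$ for some ancestor $x$ of $y$ with $\bar p(t^x)<\gamma$. These last events are nested, so their union has probability less than $\gamma$. The total is at most

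$$2\sum_{j\ge1}\min(\gamma,2^{1-j})\le2\gamma\big(\log_2(1/\gamma)+3\big).\qquad\square$$

### 4.2 The Rank Is Not Overestimated

Fix a unit vector $v\in V^\perp$. For a tree $s$, let $\omega(s)=\sum_xv(s|_x)^2$, where $x$ ranges over the nodes of $s$.

**Lemma 4.** *If $x_1,\dots,x_k$ are pairwise incomparable side nodes of a context $c$, then*

$$\bar p(c)\prod_{i=1}^k\big(1+\omega(c|_{x_i})\big)\le1.$$

*Proof.* Let $r$ be a residual of $p$, and let $s$ be a tree. For each node $x$ of $s$, the series $s'\mapsto r(s^x[s'])$ is again a residual, and so is orthogonal to $v$. Multiplying this relation by $v(s|_x)$ and summing over $x$ gives

$$0=\omega(s)\,r(s)+\sum_{t\ne s}r(t)\sum_{x:\,t^x=s^x}v(s|_x)\,v(t|_x).$$

Since $r\ge0$, Lemma 2 yields $(1+\omega(s))\,r(s)\le\sum_tr(t)$.

Now fill the hole of $c$ with a tree $s_0$, and apply this inequality at $x_1,\dots,x_k$ in turn. It follows that $p(c[s_0])\prod_i(1+\omega(c|_{x_i}))$ is at most the probability of the set of trees obtained from $c[s_0]$ by arbitrary replacements at $x_1,\dots,x_k$. These sets are disjoint for different $s_0$. Summing over $s_0$ proves the lemma. □

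**Lemma 5.** *Every context $c$ of positive mass satisfies*

$$\sum_\sigma v(\sigma)^2o_\sigma(c)\le2\log_2\frac1{\bar p(c)}.$$

*Moreover, let $t$ be a tree, let $0<\beta\le1$, and let $Z=\{z:\bar p(t^z)\ge\beta\}$. The sum of $v(t|_x)^2$ over the nodes $x$ that belong to $Z$, or are incomparable with some node of $Z$, is at most $4\log_2(1/\beta)+1$.*

*Proof.* Put $Q=\log_2(1/\bar p(c))$. Call a side node $x$ of $c$ *small* if $\omega(c|_x)\le1$, and *large* otherwise.

The highest small nodes are pairwise incomparable, and their subtrees partition the small nodes. Since $w\le\log_2(1+w)$ on $[0,1]$, Lemma 4 shows that the small nodes contribute at most $Q$ to the sum.

The lowest large nodes are pairwise incomparable too, so by Lemma 4 there are at most $Q$ of them. The large nodes are thus covered by at most $Q$ chains. Each chain contributes at most $\|v\|^2=1$. This proves the first claim.

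If $Z$ is a chain with lowest node $z$, every node in the second claim is a side node of $t^z$ or an ancestor of $z$. If $Z$ contains incomparable nodes $z,z'$, every node of $t$ is a side node of $t^z$, a side node of $t^{z'}$, or a common ancestor of $z$ and $z'$. In both cases, the nodes are covered by one chain and the side nodes of at most two contexts of mass at least $\beta$. □

**Theorem 1.** *There is an absolute constant $\kappa_0$ with the following property. For every rational $p$ of rank $d$, with probability at least $1-\delta/5$, every unit vector $v\in V^\perp$ satisfies $v^\top Gv\le\tau$. On this event, $\hat d\le d$.*

*Proof.* Let $\beta=(\delta/2N)^4$, so that $\log_2(1/\beta)=4\ell$. The probability that two independent trees are equal and have a context of mass less than $\beta$ is at most $\beta$. By Lemma 3, the probability that some shared context has mass less than $\beta$ is therefore at most

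$$\frac{N^2}2\,\beta\,(7+8\ell)\le\frac\delta{10}.$$

Suppose that there is no such context. For all unit $v\in V^\perp$, Lemma 5 applied to each $t_i$ gives $\sum_\sigma W_\sigma v(\sigma)^2\le17\ell$.

Let $Y_t$ be the restriction of $X_t\Pi_{V^\perp}$ to the rows of mass at least $\beta$. Then $\mathbf EY_t=0$ and $\|Y_t\|_F^2\le n$, and Lemma 5 gives $\|Y_t\|^2\le17\ell$. By Lemma 1, except with probability $\delta/10$,

$$\Big\|\frac1N\sum_iY_{t_i}\Big\|^2\lesssim\alpha\ell.$$

The rows kept in $\hat X$ are among these rows, so $\|\hat Xv\|^2\lesssim\alpha\ell$. Altogether $v^\top Gv\lesssim\alpha\ell$, which defines $\kappa_0$. Since $V^\perp$ has codimension $d$, at most $d$ eigenvalues of $G$ exceed $\tau$. □

### 4.3 Large Singular Values Are Detected

Call a context *heavy* if its mass is at least $\alpha$, and *light* otherwise. Let $X^H$ be the restriction of $X$ to its heavy rows. The error on these rows can be large in spectral norm. We show that it is small after a rescaling of the rows.

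**Lemma 6.** *With probability at least $1-\delta/4$, every unit vector $u$ satisfies*

$$\|X^Hu\|^2\lesssim\|\hat Xu\|^2+\alpha\ell^2.$$

*Proof.* Call an entry $(c,s)$ *dominant* if $p(c[s])>\bar p(c)/2$. A row has at most one such entry. Let $B_t$ be the restriction of $X_t$ to the heavy rows, with the dominant entries set to zero. Put $B=\mathbf EB_t$ and $B_S=\frac1N\sum_iB_{t_i}$. Let $m_s(t)$ be the number of ones in column $s$ of $B_t$, so that $B_t^\top B_t=\mathrm{diag}(m_s(t))$. We first check the hypotheses of Lemma 1.

*Norm.* For an occurrence $x$ of $s$ counted by $m_s(t)$, let $E(t,x)=\{t^x[s']:s'\ne s\}$. This set has probability at least $\max(p(t),\alpha/2)$. For fixed $t$ and $s$, these sets are disjoint by Lemma 2. Hence $\|B_t\|^2\le2/\alpha$.

*First variance.* The diagonal entries of $\mathbf E\,B_t^\top B_t$ are

$$\sum_cB(c,s)\le\sum_{c\text{ heavy}}\frac2{\bar p(c)}\;p(c[s])\big(\bar p(c)-p(c[s])\big).$$

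The product $p(c[s])(\bar p(c)-p(c[s]))$ is the probability that $t=c[s]$ and that an independent tree $t'\ne t$ also has the context $c$. For fixed $s$, these events are disjoint by Lemma 2. By Lemma 3, the contexts with mass in $[\gamma/2,\gamma)$ therefore contribute at most $8\log_2(8/\gamma)$. Summing over the values $\gamma=2\alpha,4\alpha,\dots$ that do not exceed $2$ gives

$$\sum_cB(c,s)\le8\ell^2. \tag{3}$$

*Second variance.* For any vector $y$, the Cauchy–Schwarz inequality in each column gives

$$\mathbf E\|B_t^\top y\|^2\le\sum_cy(c)^2\sum_sB(c,s)\,m_s(c[s]).$$

Fix $c$, with hole $z$. Consider the sets $E(c[s],x)$, where $s$ varies and $x\ne z$ is counted by $m_s(c[s])$. Such an $x$ is incomparable with $z$, so each member of $E(c[s],x)$ has the subtree $s$ at $z$. These sets are therefore disjoint for different $s$, as well as for different $x$. Each has probability at least $p(c[s])$. Thus $\sum_sB(c,s)(m_s(c[s])-1)\le1$, and $\|\mathbf E\,B_tB_t^\top\|\le2$.

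By Lemma 1, except with probability $\delta/10$, we have $\|B_S-B\|\lesssim\ell\sqrt\alpha$.

*Rescaling.* At most $N$ trees satisfy $p(t)>\alpha/2$. Except with probability $2Ne^{-L}\le\delta/10$, they all satisfy

$$\Big(\frac{p_S(t)}{p(t)}-1\Big)^2\le\frac{3L}{Np(t)}.$$

Define a diagonal matrix $\Lambda$ on the heavy rows by $\Lambda_c=p_S(c[s])/p(c[s])$ if $(c,s)$ is dominant, and $\Lambda_c=1$ if the row has no dominant entry. Then $(1-\Lambda_c)^2\le\alpha/(4\bar p(c))\le1/4$. By the Cauchy–Schwarz inequality and (3),

$$\|(I-\Lambda)Bu\|^2\le\sum_c\frac\alpha{4\bar p(c)}\;\bar p(c)\sum_sB(c,s)u(s)^2\le2\alpha\ell^2.$$

Let $X_S^H$ denote the heavy rows of $X_S$. The dominant entries cancel in the difference

$$X_S^H-\Lambda X^H=(B_S-B)+(I-\Lambda)B.$$

Since $\Lambda_c\ge1/2$, we obtain $\|X^Hu\|\lesssim\|X_S^Hu\|+\ell\sqrt\alpha$.

Finally, there are at most $n/\alpha\le nN$ heavy rows. Each fails to be shared with probability at most $e^{-N\alpha/8}\le e^{-L}$. Except with probability $\delta/20$, all of them are kept in $\hat X$. □

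We turn to the light rows. Let $D_\sigma=\sum p(c[\sigma])^2$, where the sum ranges over the light contexts $c\in C_n$.

**Lemma 7.** *Every unit vector $u$ satisfies*

$$\|Xu\|^2\le\|X^Hu\|^2+\sum_\sigma D_\sigma u(\sigma)^2+2\alpha\ell.$$

*At most $n$ trees $\sigma$ satisfy $D_\sigma>\alpha$.*

*Proof.* The light rows contribute

$$\sum_{t,t'}p(t)p(t')\sum_{x:\ t^x=t'^x\in C_n\text{ light}}u(t|_x)\,u(t'|_x).$$

The terms with $t=t'$ add up to $\sum_\sigma D_\sigma u(\sigma)^2$. The other terms add up to at most $2\alpha\ell$, by Lemmas 2 and 3. The last claim follows from $\sum_\sigma D_\sigma\le\alpha\sum_{c\in C_n}\bar p(c)\le\alpha n$. □

It remains to compare $D_\sigma$ with $W_\sigma$. Define

$$\Gamma_\sigma(m)=\sum_{t:\ p(t)<\alpha,\ o_\sigma(t)\le m}p(t)^2o_\sigma(t),\qquad h_\sigma=\max_{c\text{ heavy}}\ \bar p(c)\,o_\sigma(c).$$

The maximum ranges over heavy contexts of any length. There are finitely many of them, since the mass of $c$ is at most the probability that a tree is at least as long as $c$.

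**Lemma 8.** *Fix $\sigma$ and $m\ge1$. With probability at least $1-3e^{-L}$,*

$$h_\sigma\le2W_\sigma\qquad\text{and}\qquad\Gamma_\sigma(m)\lesssim\alpha W_\sigma+\alpha+m\alpha^2.$$

*Proof.* Let $c$ attain $h_\sigma$. Except with probability $e^{-L}$, it is a context of at least $N\bar p(c)/2\ge2$ sample trees. This gives the first inequality.

Let $k_t=Np_S(t)$ and $\mu_t=Np(t)$. Put $g_t=\max(o_\sigma(t)-1,0)$ for the trees in the sum defining $\Gamma_\sigma(m)$, and $g_t=0$ for the others. If $k_t\ge2$, all contexts of $t$ are shared, including those whose hole is an occurrence of $\sigma$. Hence

$$NW_\sigma\ge\sum_tg_tk_t\mathbf 1_{k_t\ge2}\ge\sum_{\mu_t\ge4}g_t\Big(k_t-\frac{\mu_t}4\Big)+\sum_{\mu_t<4}g_t\mathbf 1_{k_t\ge2}.$$

The quantity $\sum_{\mu_t\ge4}g_tk_t$ is a sum of $N$ independent variables in $[0,m]$. The terms of the last sum are negatively associated and lie in $[0,m]$. Moreover, $\Pr(k_t\ge2)\ge\Pr(k_t=2)\gtrsim\mu_t^2$ when $\mu_t<4$. Applying (2) to both sums shows that, except with probability $2e^{-L}$,

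$$NW_\sigma+2mL\gtrsim\sum_tg_t\,\mu_t\min(1,\mu_t).$$

If $p(t)<\alpha$, then $\min(1,\mu_t)\ge p(t)/\alpha$, because $N\alpha\ge1$. Multiplying by $\alpha/N$ gives $\sum_tg_tp(t)^2\lesssim\alpha W_\sigma+m\alpha^2$. To conclude, note that $\Gamma_\sigma(m)\le\sum_tg_tp(t)^2+\alpha$. □

**Theorem 2.** *There is an absolute constant $\kappa_1$ such that, for $0<\lambda\le1$, Algorithm 1 certifies the rank whenever*

$$N\ge\kappa_1L\Big(\frac{\ell^2}{\lambda^2}+\frac{\sqrt n}\lambda\Big).$$

*Proof.* Let $t=c[\sigma]$ with $c\in C_n$ light. Then $p(t)<\alpha$. All occurrences of $\sigma$ in $t$ have contexts of the same length, so $o_\sigma(t)\le n$. Hence $D_\sigma\le\Gamma_\sigma(n)$.

Apply Lemma 8, with $m=n$, to each $\sigma$ with $D_\sigma>\alpha$. The total failure probability is at most $3ne^{-L}\le\delta/4$. Together with Lemmas 6 and 7, this gives, for all unit $u$,

$$\|Xu\|^2\lesssim u^\top Gu+\alpha\ell^2+n\alpha^2.$$

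If $\kappa_1$ is large enough, it follows that $u^\top Gu>\tau$ for every unit vector in the span of the first $d_\lambda$ right singular vectors of $X$. Thus $\hat d\ge d_\lambda$, and Theorem 1 gives $\hat d\le d$. The failure probabilities add up to less than $\delta$. □

### 4.4 Full Rank Case

The term $\sqrt n/\lambda$ comes from the choice $m=n$. When $X$ has full rank, $m$ can instead be chosen in terms of $h_\sigma$, which the sample controls.

**Lemma 9.** *Let $p$ have rank $d$, and suppose that $\alpha\le\lambda_d^2/108$. For every $\sigma$, there is a number $m$, not depending on the sample, such that*

$$1\le m\le16\ell^2\Big(2+\frac{h_\sigma}\alpha\Big)\qquad\text{and}\qquad D_\sigma\le2\Gamma_\sigma(m)+m\alpha^2.$$

*Proof.* Write $o=o_\sigma$, and set

$$m_0=2+h_\sigma/\alpha,\qquad\Psi=\Gamma_\sigma(\infty),\qquad P(m)=\max\{p(t):o(t)\ge m\}.$$

We have $D_\sigma\le\Psi$. A heavy context satisfies $o(c)\le m_0-2$. A tree with $o(t)\ge m_0$ has a context with $o(c)\ge m_0-1$, and therefore $p(t)<\alpha$.

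*Splitting a tree.* The rows of $X$ span $V$. For a context $c$ of any length, we can thus write $\dot cp=X^\top y$ with $\|y\|\le\|\dot cp\|/\lambda_d$. Consequently,

$$p(c[s])\le\|\dot cp\|\,\|Xe_s\|/\lambda_d. \tag{4}$$

Let $m\ge m_0$ and $o(t)\ge3m$. Choose a lowest node $x$ with $o(t|_x)\ge m$, and put $s=t|_x$ and $c=t^x$. Since $m\ge2$, the tree $s$ strictly contains $\sigma$. So $o(s)$ is the sum of the counts of its two children, and $o(t)=o(c)+o(s)$. Hence $o(s)<2m$ and $o(c)>m$.

Every tree $c[s']$ has at least $m$ occurrences of $\sigma$, and $c$ is light. Writing $\pi(m)=p(\{t':o(t')\ge m\})$, we get

$$\|\dot cp\|^2\le\bar p(c)P(m)\le\min(\alpha,\pi(m))\,P(m).$$

A tree $t'$ appears in the column $Xe_s$ only if $o(t')\ge m$, and then at most $\min(n,o(t')/m)$ times. Therefore $\|Xe_s\|^2\le\min(nP(m),\Psi/m)$. By (4),

$$P(3m)^2\le\lambda_d^{-2}\,\min(\alpha,\pi(m))\,P(m)\,\min\big(nP(m),\Psi/m\big). \tag{5}$$

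*Finiteness of $\Psi$.* Since $\pi(m)\to0$, inequality (5) gives $P(3m)\le P(m)/3$ for all large $m$. Hence $mP(m)$ is bounded, and $\Psi\le\sup_tp(t)o(t)<\infty$.

*Iteration.* If $\Psi\le m_0\alpha^2$, take $m=m_0$. Otherwise, put $m_j=3^jm_0$ and $z_j=12\,m_jP(m_j)/\Psi$. Then $z_0\le12/\alpha^2$, and (5) gives

$$z_{j+1}^2\le\frac{108\,\alpha}{\lambda_d^2}\,z_j\le z_j.$$

Let $J$ be the least integer with $2^J\ge\log_2(12/\alpha^2)$. Then $z_j\le2$ for all $j\ge J$. Also $2^J\le4\ell$, so that $3^J\le16\ell^2$.

If $m_j\le o(t)<3m_j$ with $j\ge J$, then $p(t)o(t)\le3m_jP(m_j)\le\Psi/2$. It follows that

$$\sum_{t:\,o(t)\ge m_J}p(t)^2o(t)\le\Psi/2.$$

Thus $\Psi\le2\Gamma_\sigma(m_J)$, and we take $m=m_J$. □

**Theorem 3.** *There is an absolute constant $\kappa_2$ with the following property. Let $p$ be rational of rank $d$, with $\lambda_d\ge\lambda$ and $0<\lambda\le1$. Suppose that*

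$$N\ge\frac{\kappa_2}{\lambda^2}\,\ln\frac{20nN}\delta\,\Big(\log_2\frac{2N}\delta\Big)^3.$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat d=d$, and*

$$\|\Pi_{\hat V}-\Pi_V\|\lesssim\frac1\lambda\sqrt{\frac{L\ell^3}N}.$$

*Proof.* For large $\kappa_2$, the hypothesis of Lemma 9 holds. For each $\sigma$ with $D_\sigma>\alpha$, apply Lemma 8 with the number $m$ given by Lemma 9. Since $h_\sigma\le2W_\sigma$, we have $m\alpha^2\lesssim\ell^2(\alpha W_\sigma+\alpha)$. Hence, except with probability $\delta/4$,

$$D_\sigma\lesssim\ell^2(\alpha W_\sigma+\alpha)\quad\text{for all }\sigma.$$

By Lemmas 6 and 7, every unit vector $u$ then satisfies

$$\|Xu\|^2\lesssim\ell^2\big(u^\top Gu+\alpha\big).$$

For $u\in V$, the left side is at least $\lambda^2$. If $\kappa_2$ is large enough, the $d$-th eigenvalue $\mu$ of $G$ therefore satisfies $\mu\gtrsim\lambda^2/\ell^2$ and $\mu>\tau$. With Theorem 1, this gives $\hat d=d$.

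Theorem 1 also gives $\mu\|\Pi_{\hat V}v\|^2\le v^\top Gv\le\tau$ for every unit $v\in V^\perp$. As $\hat V$ and $V$ have the same dimension,

$$\|\Pi_{\hat V}-\Pi_V\|=\|\Pi_{\hat V}\Pi_{V^\perp}\|\le\sqrt{\tau/\mu}.$$

The failure probabilities add up to less than $\delta$. □

Solving for $N$, a sample of size

$$O\Big(\frac1{\lambda^2}\,\log\frac n{\lambda\delta}\,\log^3\frac{\log 2n}{\lambda\delta}\Big)$$

is enough to identify the rank.

## 5 Lower Bounds

In this section, $n\ge128$, $0<\lambda\le1/60$, and the alphabet contains four constants $a,a',a'',b$. We put $M=\lfloor n/2\rfloor$ and $\rho=1-1/M$.

Define trees by $s_0=b$ and $s_k=f(a,s_{k-1})$, and let $c_k$ be $s_k$ with $b$ replaced by the hole. For $k<M$, all contexts of $s_k$ belong to $C_n$. Let $q$ be the distribution given by $q(s_k)=\rho^k/M$.

### 5.1 Identification

**Theorem 4.** *Every estimator that identifies the rank uses $N\gtrsim\log(n/\delta)/\lambda^2$ examples. This holds even if the target is known to have rank $2$ or $4$ and a finite mean size.*

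*Proof.* Let $\varepsilon=15\lambda\le1/4$, $\theta_j=2\pi j/M$ and $\varphi_j=\sum_kq(s_k)\cos k\theta_j$. For $0<j<M/2$, define the distribution

$$p_j(s_k)=q(s_k)\big(1+\varepsilon(\cos k\theta_j-\varphi_j)\big).$$

It lies between $q/2$ and $3q/2$.

*Ranks and singular values.* The residual of $p_j$ at $c_i$ is a linear combination of the three series that map $s_k$ to $\rho^k$, $\rho^k\cos k\theta_j$ and $\rho^k\sin k\theta_j$. Every other residual is a multiple of $e_a$. So $p_j$ has rank at most $4$. Likewise, $q$ has rank at most $2$.

The observation matrix of $p_j$ has two nonzero blocks, on disjoint rows and columns. The first is the column of $a$. Since $\rho^k\ge1/e$ for $k<M$, its squared norm is at least

$$\sum_{k<M}\frac k{(2eM)^2}\ge\frac1{16e^2}\ge\lambda^2.$$

The second block contains the submatrix with rows $c_i$ and columns $s_k$ for $i,k<M$. This submatrix is $\frac1M\Delta A\Delta$, where

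$$\Delta=\mathrm{diag}(\rho^i),\qquad A_{ik}=1-\varepsilon\varphi_j+\varepsilon\cos(i+k)\theta_j.$$

The vectors $(1)_i$, $(\cos i\theta_j)_i$ and $(\sin i\theta_j)_i$ are orthogonal. Hence $A$ has singular values $(1-\varepsilon\varphi_j)M$, $\varepsilon M/2$ and $\varepsilon M/2$. The second block thus has three singular values at least $\varepsilon/(2e^2)\ge\lambda$.

It follows that $p_j$ has rank $4$ and $\lambda_4\ge\lambda$. The same computation, with $A$ the all-ones matrix, shows that $q$ has rank $2$ and $\lambda_2\ge\lambda$.

*Indistinguishability.* For $0<|j|\le M/2$,

$$|\varphi_j|\le\frac{1-\rho}{|1-\rho e^{\mathrm i\theta_j}|}\le\frac{1/M}{2\sqrt\rho\,|\sin(\theta_j/2)|}\le\frac1{|j|}.$$

Let $K=\lfloor\sqrt M/2\rfloor\ge4$, and let $\mathcal Q$ be the average of the product laws $p_j^{\otimes N}$ over $j\in\{K,2K,\dots,K^2\}$. Under $q$, the covariance of $\cos k\theta_j$ and $\cos k\theta_{j'}$ is

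$$\gamma_{jj'}=\tfrac12(\varphi_{j-j'}+\varphi_{j+j'})-\varphi_j\varphi_{j'}.$$

It is at most $1$ if $j=j'$, and at most $2/K$ otherwise. Therefore

$$1+\chi^2(\mathcal Q\,\|\,q^{\otimes N})=\frac1{K^2}\sum_{j,j'}(1+\varepsilon^2\gamma_{jj'})^N\le\frac{e^{N\varepsilon^2}}K+e^{2N\varepsilon^2/K}.$$

If $N\varepsilon^2\le\frac12\ln K$, the right side is at most $K^{-1/2}+K^{1/K}\le2$. The total variation distance between $\mathcal Q$ and $q^{\otimes N}$ is then at most $1/2$. But identification requires this distance to be at least $1-2\delta>1/2$. So $N\gtrsim(\log n)/\lambda^2$.

Finally, $\mathrm{KL}(p_j^{\otimes N}\|q^{\otimes N})\le N\chi^2(p_j\|q)\le N\varepsilon^2$. By the Bretagnolle–Huber inequality [16], the two error probabilities of any test between these laws add up to at least $\frac12e^{-N\varepsilon^2}$. Hence $N\ge\varepsilon^{-2}\ln(1/4\delta)$. The two bounds together give the theorem. □

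### 5.2 Certification

The next example shows that Theorem 3 cannot be extended to certification.

**Theorem 5.** *Every estimator that certifies the rank uses*

$$N\gtrsim\frac{\log(n/\delta)}{\lambda^2}+\frac{\sqrt n\,\log(1/\delta)}\lambda$$

*examples.*

*Proof.* The first term comes from Theorem 4. For the second, let $t$ be a tree with $M$ leaves, all labelled $a$. Its length is $2M-1\le n$. Put $\eta=\lambda/\sqrt M$ and $p=(1-\eta)e_b+\eta e_t$. This distribution is rational, as its support is finite. The columns of $b$ and $a$ are orthogonal, with norms $1-\eta$ and $\lambda$. Thus $d_\lambda\ge2$.

The distribution $e_b$ has rank $1$. On the sample $(b,\dots,b)$, the estimator must therefore return at most $1$ with probability at least $1-\delta$. Under $p$, this sample has probability $(1-\eta)^N$. Hence $(1-\delta)(1-\eta)^N\le\delta$, which gives $N\gtrsim\log(1/\delta)/\eta$. □

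### 5.3 Thresholding the Empirical Matrix

A *threshold rule* returns the number of singular values of $X_S$ greater than a number $\xi$. This number may depend on $n$, $N$, $\lambda$ and $\delta$, but not on the sample. The estimator of [1] is of this kind. We show that no other choice of threshold removes the factor $n$ from (1).

**Theorem 6.** *Let $n$ be large enough, and let $2^{-\sqrt n}\le\lambda\le1/(2n)$. Every threshold rule that identifies the rank uses $N\gtrsim n/\lambda^2$ examples.*

*Proof.* We may assume $N\le n/\lambda^2\le n4^{\sqrt n}$.

Consider first the target $(1-\lambda)e_b+\lambda e_{f(a,a)}$. It has rank $2$ and $\lambda_2=\sqrt2\lambda$. The second singular value of $X_S$ is at most $\sqrt2\,p_S(f(a,a))$. By Markov's inequality, it exceeds $3\lambda$ with probability less than $1/2$. So $\xi<3\lambda$.

Define a second target $p$ by drawing $s_k$ from $q$, and relabelling its $k$ left leaves independently and uniformly in $\{a,a',a''\}$. Every residual is a multiple of $p$ or of $e_a+e_{a'}+e_{a''}$. The submatrix with rows $\$,f(\$,b)$ and columns $b,a$ is $\mathrm{diag}(1/M,\rho/(3M))$. Hence $p$ has rank $2$ and $\lambda_2\ge1/(2n)\ge\lambda$.

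Call a sample tree *good* if $M/10\le k<M$ and each of $a,a',a''$ occurs in it at least $k/4$ times. As $n$ grows, the probability of being good tends to $e^{-1/10}-e^{-1}>1/2$. By Markov's inequality, at least $N/4$ trees are good with probability at least $1/3$.

Given a good tree, the probability that an independent tree has one of its contexts with the hole at a left leaf is at most $M3^{1-M/10}$. By the bound on $N$, the probability that this happens for some pair in the sample tends to zero.

For large $n$, with probability at least $1/4$, there are thus at least $N/4$ good trees, and none of their left leaf contexts is shared. Each of the corresponding rows of $X_S$ has a single entry $1/N$. On these rows, the columns of $a,a',a''$ are orthogonal, with squared norms at least

$$\frac N4\cdot\frac M{40}\cdot\frac1{N^2}=\frac M{160N}.$$

The third singular value of $X_S$ is then at least $\sqrt{M/(160N)}$. Since $1/4>\delta$, identification requires $M/(160N)\le\xi^2<9\lambda^2$. □

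## 6 Conclusion and Discussion

We have determined, up to logarithmic factors, how far the rank guarantee of [1] can be improved. In the range of Theorem 6, its order $n/\lambda^2$ is optimal for threshold rules. Under the same assumption on the target, an estimator based on shared contexts replaces $n$ by $\log n$, up to lower-order logarithmic factors, and no estimator can remove this logarithm. The same estimator recovers the residual space. Without the full rank assumption, certifying the large singular values costs an additional $\sqrt n/\lambda$.

Some questions remain. At fixed confidence, Theorems 3 and 4 differ by a factor polynomial in $\log(1/\lambda)$ and $\log\log n$, and we do not know whether any of it is necessary. We have not optimized the constants. Our results also concern only the rank and the residual space. It would be interesting to know whether the weights of an automaton can be estimated with the same logarithmic dependence on $n$.

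## References

1. Bailly, R., Habrard, A., Denis, F.: A spectral approach for probabilistic grammatical inference on trees. In: Proc. of ALT (2010)
2. Bailly, R., Denis, F., Ralaivola, L.: Grammatical inference as a principal component analysis problem. In: Proc. of ICML (2009) 33–40
3. Hsu, D., Kakade, S., Zhang, T.: A spectral algorithm for learning hidden Markov models. In: Proc. of COLT (2009)
4. Denis, F., Gybels, M., Habrard, A.: Dimension-free concentration bounds on Hankel matrices for spectral learning. Journal of Machine Learning Research **17** (2016)
5. Cohen, S.B., Stratos, K., Collins, M., Foster, D.P., Ungar, L.: Spectral learning of latent-variable PCFGs: algorithms and sample complexity. Journal of Machine Learning Research **15** (2014)
6. Rabusseau, G., Balle, B., Cohen, S.B.: Low-rank approximation of weighted tree automata. In: Proc. of AISTATS (2016)
7. Lehéricy, L.: Consistent order estimation for nonparametric hidden Markov models. Bernoulli **25** (2019)
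8. Kwon, C., Mbakop, E.: Estimation of the number of components of nonparametric multivariate finite mixture models. Annals of Statistics **49** (2021) 2178–2205
9. Du Roy de Chaumaray, M., El Kolei, S., Etienne, M.P., Marbac, M.: Estimation of the order of non-parametric hidden Markov models using the singular values of an integral operator. Journal of Machine Learning Research **25** (2024)
10. Goldreich, O., Ron, D.: On testing expansion in bounded-degree graphs. ECCC report TR00-020 (2000)
11. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. Journal of Computer and System Sciences **26** (1983) 362–391
12. Ingster, Y.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2003)
13. Fisher, R.A.: Tests of significance in harmonic analysis. Proceedings of the Royal Society A **125** (1929) 54–59
14. Tropp, J.A.: An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning **8** (2015) 1–230
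15. Dubhashi, D., Ranjan, D.: Balls and bins: a study in negative dependence. Random Structures and Algorithms **13** (1998) 99–124
16. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
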